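# Finite-Range Quantum Hamiltonian-Based Models of Interacting Spin Chains: Error Exponent Three under Relaxation, Optimal under Ballistic Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Hamiltonian-based model (QHBM) applies one unitary to a classical distribution, and no optimizer can take its loss below the minimum over the model class. We study this minimum when the unitary has light-cone radius $\ell$ and the target is the thermal state of a translation-invariant nearest-neighbor chain of $n$ spins, at fixed inverse temperature $0<\beta<\infty$. For every *relaxing* chain we construct models whose relative entropy to the target, in both directions, is $O(n\ell^{-3+\eta})$ for any $\eta>0$. Independent blocks give $O(n/\ell)$. Relaxation holds as soon as one local autocorrelation function stays away from its initial value at late times, and it requires no free-fermion or integrable structure. The construction bounds the range of the unitary, not its gate count. If the chain has a nonzero conserved energy current, we prove that it is relaxing and that every model has loss $\Omega(n\ell^{-3})$ once $n\ge C\ell$. Three is thus the exact exponent for the Heisenberg chain. The same arguments bound the relative entropy between the thermal state and the nearest exact quantum Markov chain $A$–$B$–$C$. It is $O(|B|^{-2+\eta})$ for relaxing chains, and $\Omega(|B|^{-2})$ when the current is nonzero and conserved and $A,C$ are long.

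# Chapter 1. Introduction

Preparing thermal states is a basic task of quantum simulation. Variational methods approach it by fixing a family of states and minimizing a loss over that family. Their accuracy is limited both by the optimizer and by the family.

Quantum Hamiltonian-based models [18] represent a mixed state through its eigenvalues and a circuit that prepares its eigenvectors. Patel et al. [14] developed natural gradient and mirror descent for these models using the Bogoliubov-Kubo-Mori (BKM) metric, and tested natural gradient descent on an Ising chain with a shallow circuit. Their results concern the approach to the optimum. We ask how low the optimum can be on a long chain, which limits every further improvement of the optimizer.

The only general guarantee we know of comes from deleting every $\ell$-th bond and diagonalizing the blocks, at a loss of $O(n/\ell)$. Two layers of block unitaries have been used numerically to do much better for localized systems [19]. Outside the QHBM form, one-dimensional thermal states can be prepared by two layers of channels of polylogarithmic width [11], and a constant-depth construction has recently appeared [15].

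A related question concerns Markov structure. One-dimensional thermal states have exponentially small conditional mutual information [12] (see also [11]). In general this does not place a state near an exact Markov chain [10]. We are not aware of earlier rates for that distance for noncommuting thermal states.

In this work we address both questions for interacting, translation-invariant chains at fixed temperature.

**Contribution 1.** In a relaxing chain, a unitary on $\ell$ sites can cut the thermal state into two independent halves at a cost of $O(\ell^{-2+\eta})$ in relative entropy. This gives QHBMs of range $\ell$ with loss $O(n\ell^{-3+\eta})$, and exact Markov chains within $O(|B|^{-2+\eta})$.

**Contribution 2.** Neither exponent can be improved for any chain with a nonzero conserved energy current, whatever classical distribution the model uses.

# Chapter 2. Background

## 2.1 Quantum Hamiltonian-Based Models

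A QHBM is a state

$$\rho=U\Big(\sum_{\boldsymbol x}p(\boldsymbol x)|\boldsymbol x\rangle\langle\boldsymbol x|\Big)U^\dagger , \tag{2.1}$$

where $p$ is any distribution on the computational basis. It has *range* $\ell$ if conjugation by $U$, and hence by $U^\dagger$, enlarges supports by at most $\ell$ sites on each side. A nearest-neighbor circuit of depth $\ell$ has range $\ell$. For a target $\sigma$, variational thermalization minimizes $D(\rho\|\sigma)$ and modular Hamiltonian learning minimizes $D(\sigma\|\rho)$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the unnormalized Hilbert-Schmidt norm. The distance $d(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|_2$ contracts under channels and satisfies

$$d^2=2-2\operatorname{tr}\rho^{1/2}\sigma^{1/2}\le-2\log\operatorname{tr}\rho^{1/2}\sigma^{1/2}\le D(\rho\|\sigma),\qquad d^2\le\|\rho-\sigma\|_1. \tag{2.2}$$

A state on $ABC$ is an *exact Markov chain* if $I(A:C|B)=0$. By [9], this holds exactly when $\mathcal H_B=\bigoplus_k B_k^L\otimes B_k^R$ and

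$$\rho=\bigoplus_k p_k\,\rho_{AB_k^L}\otimes\rho_{B_k^RC}. \tag{2.3}$$

## 2.2 Thermal Spin Chains

Let $H=\sum_xh_x$, where the $h_x$ are translates of one Hermitian operator on sites $x,x+1$, with $\|h_x\|\le1$. Sites have fixed finite dimension, so grouping them covers all finite-range interactions. Fix $0<\beta<\infty$.

For an interval $I$, let $H_I$ be the sum of the terms inside $I$ and let $\sigma_I$ be its Gibbs state. The target is $\sigma=\sigma_{[1,n]}$, the infinite-volume Gibbs state is $\omega$, and $a(t)=e^{iHt}ae^{-iHt}$. Positive constants $c,C$ may depend on the interaction and on $\beta$.

**Definition 2.2.1.** The chain is *relaxing* if there is $\kappa>0$ with the following property. For every $t\ge1/\kappa$, some Hermitian $a$ on at most $t/\kappa$ consecutive sites satisfies

$$\|a\|\le1,\qquad\|[H,a]\|\le1,\qquad\omega\big((a(t)-a)^2\big)\ge\kappa .$$

It suffices that one fixed local observable has $\limsup_{t\to\infty}\operatorname{Re}\omega(a\,a(t))<\omega(a^2)$.

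The energy current $j_x=i[h_{x-1},h_x]$ obeys $i[H,h_x]=j_x-j_{x+1}$.

**Definition 2.2.2.** The chain is *ballistic* if $i[H,j_x]=k_x-k_{x+1}$ for translates $k_x$ of a local operator, and $\sum_xj_x$ fails to commute with some local operator.

We use four known facts, each uniform in the length of the chain.

**(F1) Light cones [13].** Suppose a Hamiltonian $G$ has only nearest-neighbor terms of norm at most one within distance $C|t|+r$ of a bond $h_x$. Then $e^{iGt}h_xe^{-iGt}$ is within $Ce^{-r}$ of its evolution under those terms alone. Hence $e^{-i(G-h_x)t}e^{iGt}$ is within $C|t|e^{-r}$ of a unitary supported there. Nothing is required of $G$ elsewhere.

**(F2) Imaginary time [1].** For fixed local $O$ and $|s|\le\beta$, the operator $e^{sH}Oe^{-sH}$ is bounded and has exponentially decaying tails. If $H'$ is $H$ with two bonds deleted, the same holds for $Y=e^{\beta H/2}e^{-\beta H'/2}$ and $Y^{-1}$, with tails measured from those bonds. In particular, the marginal of $\sigma_I$ on a subinterval $B$ is at least $c\,\sigma_B$.

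**(F3) Mixing [2].** If $I=ABC$ with $A,B,C$ consecutive, the marginal of $\sigma_I$ on $AC$ lies between $1\pm Ce^{-c|B|}$ times the product of its marginals on $A$ and $C$. As a standard consequence, a sum of $m$ consecutive bounded local terms has $2k$-th central moment $O_k(m^k)$.

**(F4) Recovery [11, Theorem 4].** In the same setting, a channel $B\to BC$ recovers $\sigma_I$ from its marginal on $AB$ to trace-norm error $Ce^{-c\sqrt{|B|}}$.

We also need a consequence for modified Hamiltonians, proved in Appendix A.1.

**Lemma 2.2.3 (Screening).** *Suppose that the terms of $G$ which meet an interval $J$, or act on both sides of it, are just those of $H$. Then the Gibbs state of $G$, with $J$ traced out, is within $Ce^{-c|J|}$ in trace norm of a product across $J$. Each factor depends only on $J$ and the part of $G$ on its own side.*

## 2.3 Two Operator Inequalities

Let $\rho$ be the Gibbs state of a Hamiltonian $H_0$. The BKM norm of an operator is

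$$\|O\|_\rho^2=\int_0^1\operatorname{tr}\big(\rho^sO^\dagger\rho^{1-s}O\big)ds=\sum_{i,j}|O_{ij}|^2\rho_j\frac{1-e^{-\beta\nu}}{\beta\nu}. \tag{2.4}$$

The sum is in an eigenbasis of $H_0$, and $\nu=E_i-E_j$ is called the *frequency* of the entry.

**Lemma 2.3.1.** *Let $\rho_1$ be the Gibbs state of $H_0+V$. Both $D(\rho\|\rho_1)$ and $D(\rho_1\|\rho)$ lie between two positive multiples of $\|V-\operatorname{tr}\rho V\|_\rho^2$. The multiples depend only on $\beta$ and an upper bound for $\|V\|$.*

*Proof.* By Stahl's theorem [17], $\operatorname{tr}e^{-\beta(H_0+sV)}$ is the Laplace transform in $s$ of a positive measure on $[-\beta\|V\|,\beta\|V\|]$. Its logarithm $f$ therefore has $e^{-2\beta\|V\|}\le f''(s)/f''(0)\le e^{2\beta\|V\|}$ on $[0,1]$, unless $f''$ vanishes identically. The two relative entropies are $\int_0^1(1-s)f''$ and $\int_0^1sf''$, and $f''(0)=\beta^2\|V-\operatorname{tr}\rho V\|_\rho^2$. $\square$

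For a finite family of matrices $Z=(Z_i)$, set

$$\|Z\|_{\rm c}^2=\Big\|\sum_iZ_i^\dagger Z_i\Big\|,\qquad\|Z\|_{\rm r}^2=\Big\|\sum_iZ_iZ_i^\dagger\Big\|,\qquad\|Z\|_2^2=\sum_i\|Z_i\|_2^2 .$$

Operations on families act member by member, and a product of two families is indexed by pairs. The noncommutative little Grothendieck inequality [6, Appendix] states that every linear map $\Theta$ from a matrix algebra, with the operator norm, to a Hilbert space satisfies

$$\sum_i\|\Theta(Z_i)\|^2\le\|\Theta\|^2\big(\|Z\|_{\rm c}^2+\|Z\|_{\rm r}^2\big). \tag{2.5}$$

# Chapter 3. Theory

## 3.1 Main Results

Below, $ABC$ is a partition of $[1,n]$ into consecutive nonempty intervals.

**Theorem 3.1.1.** *Suppose the chain is relaxing, and let $\eta>0$.*

*(a) For all $n,\ell\ge1$, some QHBM of range $\ell$ has $D(\rho\|\sigma)+D(\sigma\|\rho)\le C_\eta\,n\,\ell^{-3+\eta}$.*

*(b) For every partition $ABC$, some exact Markov chain has $D(\rho\|\sigma)+D(\sigma\|\rho)\le C_\eta|B|^{-2+\eta}$.*

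**Theorem 3.1.2.** *Suppose the chain is ballistic. Then it is relaxing, and there are constants $c,C_0>0$ for which the following hold.*

*(a) If $\ell\ge1$ and $n\ge C_0\ell$, every QHBM of range $\ell$ has $\operatorname{tr}\rho^{1/2}\sigma^{1/2}\le e^{-cn/\ell^3}$. Both relative entropies are therefore at least $2cn/\ell^3$.*

*(b) If $|A|,|C|\ge C_0|B|$, every exact Markov chain has $d(\rho,\sigma)\ge c/|B|$. Both relative entropies are therefore at least $c^2/|B|^2$.*

The construction rests on two ideas.

**Idea 1.** Take the Hamiltonian halfway between the model's and the target's. A unitary that conserves it lowers the loss by exactly the relative entropy through which it moves the model.

**Idea 2.** If no local unitary of this kind moves the model appreciably, the remaining discrepancy lies almost entirely on one side of the cut. It can then be added to the model Hamiltonian.

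The first is a passivity argument in the sense of Pusz and Woronowicz [16], and acts on the discrepancy like Dixmier averaging. The second is a finite, quantitative analogue of the triviality of the bicentralizer [7]. Together they give a local counterpart of the Connes-Størmer transitivity theorem [5], although we use neither theorem. We begin with the lower bounds, which are shorter.

## 3.2 Lower Bounds from Transport

Conserved currents are known to force ballistic transport [20]. Appendix A.3 proves the form we need.

**Lemma 3.2.1.** *In a ballistic chain there is $\kappa>0$ such that, for all large $t$, there are Hermitian contractions $a,b$ with*

$$\|[H,a]\|\le Ct^{-1/2},\qquad|\omega(b\,a(t))-\omega(ba)|\ge\kappa .$$

*They are supported on intervals at distance at least $\kappa t$, inside a common interval of length $t/\kappa$.*

*Proof of Theorem 3.1.2.* Relaxation follows from the lemma and the Cauchy-Schwarz inequality. For any state $\rho$ define

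$$F_\rho(t)=\operatorname{tr}\big(\rho^{1/2-it/\beta}\,a\,\rho^{1/2+it/\beta}\,b\big).$$

The functions $x\mapsto x^{1\pm2it/\beta}$ are $C(1+t)$-Lipschitz on $[0,\infty)$. Scalar Lipschitz bounds carry over to Hermitian matrices in the Hilbert-Schmidt norm, so

$$|F_\rho(t)-F_\sigma(t)|\le C(1+t)\,d(\rho,\sigma).$$

In an eigenbasis of $H$ one checks that $\|[a,\sigma^{1/2}]\|_2\le\beta\|[H,a]\|$. Place $a,b$ at distance at least $Ct$ from the ends of the chain. By (F1) and screening,

$$F_\sigma(t)-F_\sigma(0)=\omega(b\,a(t))-\omega(ba)+o(1).$$

For large $t$ we conclude that

$$F_\rho(t)=F_\rho(0)\quad\Longrightarrow\quad d(\rho,\sigma)\ge c/t. \tag{3.1}$$

*Part (b).* Take $t$ a large multiple of $|B|$, and put $a,b$ on opposite sides of $B$. For a state of the form (2.3), $F_\rho(t)=\sum_kp_k\langle a\rangle_k\langle b\rangle_k$ does not depend on $t$. Now apply (3.1).

*Part (a).* We may assume $\ell$ is large. Take $t=3\ell/\kappa$. Let $I$ be an interval whose length is a large multiple of $\ell$, with $a,b$ at its center. Let $\tilde\sigma_I$ be the marginal of $U^\dagger\sigma U$ on $I$. We claim that every diagonal state $\pi$ on $I$ has $d(\pi,\tilde\sigma_I)\ge c/\ell$.

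Let $\mathcal D$ be the conjugate by $U$ of the diagonal algebra on the sites within $\ell$ of the support of $b$. It commutes with $a$. Averaging $b$ over the unitaries of $\mathcal D$ gives an element $\bar b\in\mathcal D$. If a state $\rho'$ commutes with $\mathcal D$, then $F_{\rho'}(t)=\operatorname{tr}(\rho'a\bar b)$ for all $t$, so (3.1) applies to it.

Consider the following channel on states of $I$. It fills the rest of the chain with the maximally mixed state, applies $U$, and keeps $I$ less $\ell$ sites at each end. It then applies (F4) on the outer $\ell$ remaining sites at each end. This channel takes $\tilde\sigma_I$ to within $Ce^{-c\sqrt\ell}$ of $\sigma$, and takes $\pi$ to a state commuting with $\mathcal D$. The claim follows because $d$ contracts. Equivalently,

$$\|\operatorname{diag}\tilde\sigma_I^{1/2}\|_2=\max_\pi\operatorname{tr}\pi^{1/2}\tilde\sigma_I^{1/2}\le1-c/\ell^2 .$$

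Choose $m\ge cn/\ell$ such intervals $I_k$, separated by $3\ell$ sites. By (F3), the marginal of $U^\dagger\sigma U$ on their union is at most $(1+Ce^{-c\ell})^m\bigotimes_k\tilde\sigma_{I_k}$. The marginal of $U^\dagger\rho U$ there is diagonal. Data processing, operator monotonicity of the square root, and Cauchy-Schwarz give

$$\operatorname{tr}\rho^{1/2}\sigma^{1/2}\le(1+Ce^{-c\ell})^{m/2}\prod_k\|\operatorname{diag}\tilde\sigma_{I_k}^{1/2}\|_2\le e^{-cn/\ell^3}.\qquad\square$$

## 3.3 Descent Across One Cut

From now on the chain is relaxing. Fix $0<\varepsilon<1/100$, let $T$ be large, and set

$$\tau=T^{1+2\varepsilon},\qquad L=T^{1+25\varepsilon},\qquad t_*=T^{2\varepsilon}L^{-1/2}.$$

Lengths are rounded to integers, and constants may now depend on $\varepsilon$. An error is *negligible*, written $\approx$, if it is $O(T^{-k})$ for every $k$.

Until Section 3.6 we work on $I=[-T^{1+38\varepsilon},T^{1+38\varepsilon}]$ and write $H=H_I$. Since $\|H\|\le T^2$, negligible errors remain so after multiplication by $H$.

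A *configuration* consists of a unitary $U$ and a Hermitian $X$ acting on sites $x\le0$. It determines

$$H_0=H-h_0+X,\qquad V=U^\dagger HU-H_0,\qquad G=H_0+\tfrac12V .$$

Let $\rho$ be the Gibbs state of $H_0$, which is a product across the cut between sites $0$ and $1$. Put

$$\xi=\rho^{1/2},\qquad\langle O\rangle=\operatorname{tr}\rho O,\qquad\Psi=D(U\rho U^\dagger\|\sigma_I).$$

**Proposition 3.3.1.** *For large $T$ there is a configuration with $U,X,V$ supported in $[-T^{1+37\varepsilon},T^{1+37\varepsilon}]$, with $\|V\|\le C$, and with $\Psi\le T^{-2+10\varepsilon}$.*

We prove this by iteration. At each step, $U,X,V$ are supported in an interval $R=[-l,r]$ containing $0$ and $1$, and

$$l\le4T^{1+36\varepsilon},\qquad r\le5T^{1+13\varepsilon},\qquad\|V\|\le v. \tag{3.2}$$

The constant $v$ is fixed in Section 3.5, and other constants may depend on it.

One step uses the following intervals.

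- $P=[1,r+\tau]$ covers the right part of $R$.
- $B_1$ consists of $L$ sites and ends $\tau$ sites to the left of $R$.
- $B_2$ consists of $L$ sites and ends $\tau$ sites to the left of $B_1$.
- $R_k$ is the smallest interval containing $B_2$ and $P$, extended by $k\tau$ sites on both sides.

Consider an operator supported on an interval that contains $R$ or lies at distance at least $\tau$ from it. By (F1), evolution under $G$, $H_0$ or $H$ for time $O(T^{1+\varepsilon})$ enlarges that interval by $o(\tau)$, up to negligible error. This also holds for families in the norm $\|\cdot\|_{\rm c}$, since (F1) approximates the conjugating unitary itself.

Replacing $U$ by $UW$ preserves the entropy of the model. Since $U^\dagger HU=2G-H_0$, the loss changes by

$$\Psi_{\rm new}-\Psi=2\beta\operatorname{tr}\big[(W\rho W^\dagger-\rho)G\big]-D(W\rho W^\dagger\|\rho). \tag{3.3}$$

This is Idea 1. We allow two kinds of *moves*.

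1. $W=e^{iK}$, where $K$ is *admissible*: Hermitian, supported in $R_2$, with $\|K\|\le1$ and $\|[G,K]\|\le1/T$.
2. $W$ is a unitary on $R_2$ negligibly close to $u_t=e^{-iGt}e^{iH_0t}$, where $|t|\le T^{1+\varepsilon}$. Such a $W$ exists because $u_t$ is generated by the evolution of $V/2$ under $H_0$.

The new discrepancy is $(W^\dagger GW-H_0)+\frac12W^\dagger VW$. Its first term is within $1/T$ of $V/2$ for the first kind of move, and negligibly close to $\frac12e^{-iH_0t}Ve^{iH_0t}$ for the second. Thus a move increases $\|V\|$ by at most $1/T$, and all supports stay in $R_3$.

For $\delta\ge1/T$, call the configuration *$\delta$-stalled* if no move lowers $\Psi$ by more than $\delta^2$.

**Lemma 3.3.2.** *In a $\delta$-stalled configuration, let $K$ be admissible or equal to $e^{-iGt}$ with $|t|\le T^{1+\varepsilon}$. For $0\le s\le1$,*

$$\|[K,\xi]\|_2\le C\delta,\qquad\|[K,u_s]\xi\|_2\le C\delta,\qquad\|[H_0,u_s]\|_\rho\le C\delta .$$

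*Proof.* For $W=u_t$ the first term of (3.3) vanishes. Hence $D(e^{-iGt}\rho e^{iGt}\|\rho)\le2\delta^2$, and (2.2) gives the first bound for $K=e^{-iGt}$. The third bound follows from (2.4), which gives

$$\beta^2\|[H_0,u_s]\|_\rho^2=D(u_s\rho u_s^\dagger\|\rho)+D(u_s^\dagger\rho u_s\|\rho)\le4\delta^2 .$$

For admissible $K$, let $y=\|[K,\xi]\|_2$. As $x\mapsto e^{ix}$ is bi-Lipschitz on $[-1,1]$, we have $D(e^{\pm iK}\rho e^{\mp iK}\|\rho)\ge cy^2$. The function $\theta\mapsto\operatorname{tr}(e^{i\theta K}\rho e^{-i\theta K}G)$ has second derivative bounded by $\|[K,\rho]\|_1\|[K,G]\|\le2y/T$. Adding (3.3) for $K$ and $-K$ gives

$$-2\delta^2\le4\beta y/T-2cy^2 ,$$

so $y\le C\delta$.

In both cases $K$ commutes with $e^{-iGs}$ up to $1/T$. Therefore

$$\|[K,u_s]\xi\|_2\le\|(e^{-iH_0s}Ke^{iH_0s}-K)\xi\|_2+1/T .$$

Since $|e^{-i\nu s}-1|\le C|1-e^{-\beta\nu/2}|$ for all $\nu$, the norm on the right is at most $C\|[K,\xi]\|_2$. $\square$

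## 3.4 Stalled Configurations Are One-Sided

Relaxation enters only through the following lemma, proved in Appendix A.2.

**Lemma 3.4.1 (Dephasing).** *Let $B$ be an interval of $L$ sites and let $t_*\le|t|\le2T^{1+\varepsilon}$. Let $W$ act on a system containing $B$, with $\|W\|\le C$. Suppose $Wa\approx a(t)W$ uniformly over contractions $a$ in the middle half of $B$. Then $\|\operatorname{tr}_B(\sigma_BW)\|\approx0$.*

In particular, $\chi(t)=\operatorname{tr}\sigma_Be^{iH_Bt}$ is negligible in this range. On the other hand, $H_B$ has variance $O(L)$, so

$$|\chi(t)|\ge\tfrac12\quad\text{for }|t|\le cL^{-1/2}. \tag{3.4}$$

Write $\rho=\rho_{\rm left}\otimes\rho_{\rm right}$ and $\mathbb E(O)=\operatorname{tr}_{\rm right}(\rho_{\rm right}O)$. Then $\mathbb E(O)\xi$ and $\xi\,\mathbb E(O)$ are the orthogonal projections of $O\xi$ and $\xi O$ onto the operators of the form $O_{\rm left}\otimes\rho_{\rm right}^{1/2}$. Moreover, $\mathbb E$ commutes with $\mathcal L=[H_0,\cdot\,]$.

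Fix a smooth even function $0\le\varphi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 3.4.2.** *In a $\delta$-stalled configuration, $\|(u_s-\mathbb Eu_s)\xi\|_2\le CT^{2\varepsilon}\delta$ for $0\le s\le1$.*

*Proof.* Put $u=u_s$, $u'=u-\mathbb Eu$ and $\mu=\|u'\xi\|_2$. By Lemma 3.3.2,

$$\|[u',\xi]\|_2\le\|[u,\xi]\|_2\le C\delta. \tag{3.5}$$

We build a family that resets $P$ to equilibrium using $B_1$ as a heat bath, in the manner of a thermal operation [3]. Its commutator with $u$ has size at least about $\mu$. We then use $B_2$ to make it nearly conserve $G$, so that Lemma 3.3.2 applies.

**Step 1: resetting $P$.** Let $|i\rangle$ be an eigenbasis of $H_P$. Call $i$ *typical* if $E_i$ is within $T^\varepsilon|P|^{1/2}$ of the thermal mean. By the moment bounds in (F3), atypical indices have negligible probability in $\sigma_P$. By (F2) the same holds in $\rho$. Let $p_i$ be the Gibbs weights conditioned on typicality.

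Let $|y\rangle$ be an eigenbasis of $H_{B_1}$, with Gibbs weights $q_y$. Put $Q(E)=\sum_yq_y\varphi(E_y-E)$. Fourier inversion and Lemma 3.4.1 give

$$Q\le Ct_*,\qquad|Q'|\le Ct_*^2 .$$

Call $z$ *good* if $Q(E_z)\ge2c_1L^{-1/2}$. Three quarters of the Gibbs weight lies in $O(\sqrt L)$ unit energy intervals. For small $c_1$, good indices therefore have probability at least $1/2$ in $\sigma_{B_1}$. By (F2) and screening, they have probability at least $c$ in $\rho$.

By (3.2), $t_*^2T^\varepsilon|P|^{1/2}=o(L^{-1/2})$. So $Q(E_j+E_z-E_i)\ge c_1L^{-1/2}$ for typical $i,j$ and good $z$. For these indices and all $y$, define

$$S_{iyjz}=\left[\frac{p_i\,q_y\,\varphi(E_i+E_y-E_j-E_z)}{Q(E_j+E_z-E_i)}\right]^{1/2}|i,y\rangle\langle j,z| .$$

Let $\Pi=\Pi_{\rm typ}\otimes\Pi_{\rm good}$ project onto the typical and good indices. If $O$ is bounded and supported within $\tau/2$ of $R$, screening gives

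$$\sum S^\dagger OS=\Pi\sum_ip_i\langle i|O|i\rangle\approx\Pi\,\mathbb E(O). \tag{3.6}$$

We also have

$$\|S\|_{\rm c}\le1,\qquad\|S\|_{\rm r}^2\le CL^{1/2}t_*,\qquad\|[G,S]\|_{\rm c}\le C. \tag{3.7}$$

The second bound follows from $Q\le Ct_*$, because $p_iq_y\le e^{2\beta}p_jq_z$ in every nonzero member. For the third, each member changes $H_P+H_{B_1}$ by at most $2$. The other terms of $G$ that meet $P\cup B_1$ are $V/2$ and three bonds.

**Step 2: the commutator with $u$ is large.** Set $\alpha=Su'\xi$ and $\alpha'=u'S\xi$. Then $\alpha-\alpha'\approx[S,u]\xi$. Up to negligible errors, (3.6) and $\mathbb Eu'=0$ give

$$\langle\alpha,\alpha'\rangle=0,\qquad\|\alpha'\|_2\le\mu,\qquad c\mu-C\delta\le\|\alpha\|_2\le\mu. \tag{3.8}$$

For the lower bound, note that $\|\alpha\|_2=\|\Pi u'\xi\|_2$. Screening gives $\|\Pi_{\rm good}u'\xi\|_2^2\approx\langle\Pi_{\rm good}\rangle\mu^2$, and (3.5) gives $\|(1-\Pi_{\rm typ})u'\xi\|_2\le C\delta$.

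Let $\mathcal G=[G,\cdot\,]$, a self-adjoint map on Hilbert-Schmidt space. By (3.5), $u'\xi$ is within $C\delta$ of its part $\zeta$ with $\mathcal L$-frequencies in $[-1,1]$. By (3.7) and $\|V\|\le v$, we have $\|\mathcal G(S\zeta)\|_2\le C\mu$. The filter $\Phi=\varphi(\mathcal G/\Lambda)$ thus satisfies

$$\|(1-\Phi)\alpha\|_2\le C\mu/\Lambda+C\delta .$$

Insert this and (3.8) into

$$\|\alpha\|_2\|\Phi(\alpha-\alpha')\|_2\ge\|\alpha\|_2^2-|\langle\alpha,\alpha'\rangle|-\|(1-\Phi)\alpha\|_2\|\alpha-\alpha'\|_2 .$$

For a sufficiently large constant $\Lambda$, we obtain

$$\|\Phi([S,u]\xi)\|_2\ge c\mu-C\delta. \tag{3.9}$$

Next let $W=e^{-iGt}$ with $|t|\le T^{1+\varepsilon}$, and write $S(t)=W^\dagger SW$. We claim that

$$\big\|[S(t),u]\xi-W^\dagger[S,u]\xi W\big\|_2\le C\delta. \tag{3.10}$$

Lemma 3.3.2 lets us replace $Wu\xi$ by $u\xi W$, and $W\xi$ by $\xi W$, at cost $C\delta$. What remains has norm $\|(WuW^\dagger-u)S\xi\|_2$. Apply (3.6) with $O=(WuW^\dagger-u)^\dagger(WuW^\dagger-u)$. Up to negligible error, it bounds this norm by $\|(WuW^\dagger-u)\xi\|_2\le C\delta$. This proves (3.10).

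The filter $\Phi$ is an integral of $e^{it\mathcal G}$ against a fixed Schwartz function. Put $\tilde S(t)=\Phi(S(t))$. From (3.9) and (3.10),

$$\|[\tilde S(t),u]\xi\|_2\ge c\mu-C\delta\qquad(|t|\le T). \tag{3.11}$$

**Step 3: supplying energy from $B_2$.** On $B=B_2$, with its own eigenbasis and Gibbs weights, take the family $g_{yz}=q_y^{1/2}|y\rangle\langle z|$. Evolve it by the unmodified Hamiltonian, $g(t)=e^{iHt}ge^{-iHt}$. For times $O(T^{1+\varepsilon})$ this agrees with evolution by $G$, up to negligible error in $\|\cdot\|_{\rm c}$. We have $\|g\|_{\rm c}=1$ and

$$\sum g(t)^\dagger g(t')=e^{iHt}\operatorname{tr}_B\big(\sigma_Be^{iH(t'-t)}\big)e^{-iHt'}. \tag{3.12}$$

Let $|t|,|t'|\le T^{1+\varepsilon}$. By Lemma 3.4.1, (3.12) is negligible unless $|t'-t|\le t_*$. By screening, its expectation in $\rho$ is negligibly close to its expectation in $\sigma_I$. The latter is a function $\Gamma(t'-t)$, and

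$$\Gamma(t)=|\chi(t)|^2+O(T^\varepsilon t_*)\qquad(|t|\le t_*). \tag{3.13}$$

To see this, first delete the two boundary bonds of $B$ from the evolution. This costs $O(t_*)$ and leaves $\chi(t)\operatorname{tr}\sigma_Ie^{-iH_Bt}$. Trimming $T^\varepsilon$ sites from each end of $H_B$ costs $O(T^\varepsilon t_*)$, after which screening replaces $\sigma_I$ by $\sigma_B$.

Let $f$ be the centered Gaussian density with standard deviation $T$, and define the family

$$Z=\int f(t)\,\tilde S(t)\,g(t)\,dt .$$

Large times contribute negligibly. At the remaining times, the two factors have disjoint supports up to negligible error. So (3.12) gives $\|Z\|_{\rm c}^2\le Ct_*/T$.

To bound $\|Z\|_{\rm r}$, shift the contour to $t-i\beta/2$. There $|f(t-i\beta/2)|\le Cf(t)$. The compact frequency cutoff gives $\|\tilde S(t-i\beta/2)\|_{\rm r}\le C\|S\|_{\rm r}$. With $Y$ from (F2) for the boundary bonds of $B$,

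$$g_{yz}(-i\beta/2)=Y\,q_z^{1/2}|y\rangle\langle z|\,Y^{-1}.$$

Consequently

$$\Big\|\sum g(t-i\beta/2)\,g(t'-i\beta/2)^\dagger\Big\|\le C\big\|\operatorname{tr}_B\big(\sigma_BY^{-1}e^{iH(t'-t)}(Y^{-1})^\dagger\big)\big\| .$$

Lemma 3.4.1 applies again, because $Y^{-1}$ is localized at the ends of $B$. Together with (3.7), this yields

$$\|Z\|_{\rm c}^2+\|Z\|_{\rm r}^2\le CL^{1/2}t_*^2/T. \tag{3.14}$$

**Step 4: comparison.** For any operator $O$, let $O|_{R_1}$ be its normalized partial trace onto $R_1$, and define

$$K(O)=\int f(t)\,e^{iGt}\,O|_{R_1}\,e^{-iGt}\,dt,\qquad\Theta(O)=[K(O),u]\,\xi .$$

If $O$ is a Hermitian contraction, then $\|[G,K(O)]\|\le\|f'\|_1<0.8/T$. Hence $K(O)$ is negligibly close to an admissible operator. Splitting a general $O$ into real and imaginary parts, Lemma 3.3.2 gives $\|\Theta\|\le C\delta$.

On the other hand, with $F=f*f$,

$$\Theta(Z)\approx\int F(t)\,[\tilde S(t),u]\,g(t)\,\xi\,dt .$$

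Put $\psi(t)=F(t)[\tilde S(t),u]\xi$. Screening between $B_2$ and $B_1$ gives

$$\|\Theta(Z)\|_2^2\approx\iint_{|t'-t|\le t_*}\langle\psi(t),\psi(t')\rangle\,\Gamma(t'-t)\,dt\,dt' .$$

The Fourier transform of $\psi$ is negligible outside $[-2\Lambda-1,2\Lambda+1]$. For $\nu$ in that interval, (3.4) and (3.13) imply

$$\operatorname{Re}\int_{-t_*}^{t_*}\Gamma(t)e^{i\nu t}dt\ge cL^{-1/2}-CT^\varepsilon t_*^2\ge\tfrac c2L^{-1/2}.$$

By Plancherel's theorem and (3.11), up to negligible error,

$$\|\Theta(Z)\|_2^2\ge cL^{-1/2}T^{-1}(c\mu-C\delta)_+^2 .$$

By (2.5) and (3.14), the left side is at most $C\delta^2L^{1/2}t_*^2/T$. Hence $\mu\le CL^{1/2}t_*\delta=CT^{2\varepsilon}\delta$. $\square$

## 3.5 Updating the Model Hamiltonian

We now pass from $u_s$ back to $V$, which completes Idea 2.

**Lemma 3.5.1.** *In a $\delta$-stalled configuration, $X$ can be changed within $R_3\cap(-\infty,0]$ so that*

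$$\Psi_{\rm new}\le C\big(T^{8\varepsilon}\delta^2+T^{-2\varepsilon}\Psi\big),\qquad\|V_{\rm new}\|\le C_*\|V\|,$$

*where $C_*\ge1$ is an absolute constant.*

*Proof.* Move a scalar from $V$ into $X$ so that $\langle V\rangle=0$. This at most doubles $\|V\|$ and changes $u_s$ only by a phase. Lemma 2.3.1 gives $\|V\|_\rho^2\le C\Psi$.

Let $M=T^{2\varepsilon}$ and $N=\int_0^\infty Me^{-Ms}(u_s-1)\,ds$. Times $s>1$ contribute negligibly, so Lemmas 3.3.2 and 3.4.2 give

$$\|\mathcal LN\|_\rho\le C\delta,\qquad\|(N-\mathbb EN)\xi\|_2\le CT^{2\varepsilon}\delta. \tag{3.15}$$

Integrating $\partial_su_s=-i\mathcal Lu_s-\frac i2Vu_s$ against $Me^{-Ms}$ yields

$$V=2(iM-\mathcal L)N-VN. \tag{3.16}$$

Invert $iM-\mathcal L$ and use $M\ge\|V\|$. The weight in (2.4) is at least $c\rho_j/(1+|\nu|)$, so

$$\|N\xi\|_2\le\|(iM-\mathcal L)^{-1}V\xi\|_2\le CM^{-1/2}\|V\|_\rho\le CT^{-\varepsilon}\Psi^{1/2}. \tag{3.17}$$

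Set $X'=\varphi(\mathcal L)\mathbb EV$. It is Hermitian, acts to the left of the cut, and has norm at most an absolute constant times $\|V\|$. We split

$$V-X'=(1-\varphi(\mathcal L))V+\varphi(\mathcal L)(1-\mathbb E)V .$$

For $\nu\ge-2$ the weight in (2.4) is at most $C\rho_j$. The first summand is Hermitian, so it suffices to estimate its part with $\nu\ge1$. The second has $|\nu|\le2$. Substituting (3.16) in both gives

$$\|V-X'\|_\rho\le C\big(M\|\mathcal LN\|_\rho+M\|(N-\mathbb EN)\xi\|_2+\|N\xi\|_2\big).$$

By (3.15) and (3.17), this is at most $C(T^{4\varepsilon}\delta+T^{-\varepsilon}\Psi^{1/2})$.

The frequency cutoff also gives $\|e^{sH_0}X'e^{-sH_0}\|\le C$ for $|s|\le\beta$. By the Dyson series, the Gibbs state $\rho'$ of $H_0+X'$ satisfies $\rho'\le C\rho$. Operator monotonicity in (2.4) then gives $\|\cdot\|_{\rho'}\le C\|\cdot\|_\rho$. Lemma 2.3.1 proves the bound on $\Psi_{\rm new}$.

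Finally, replace $X'$ by its normalized partial trace onto $R_3$. By (F1), this changes $X'$ and $\Psi_{\rm new}$ negligibly. $\square$

*Proof of Proposition 3.3.1.* Start with $U=1$ and $X=0$, so that $V=h_0$ and $\Psi\le2\beta$. While $\Psi>T^{-2+10\varepsilon}$, set $\delta^2=T^{-10\varepsilon}\Psi$, which is at least $T^{-2}$. Then do one of the following.

- If a move lowers $\Psi$ by more than $\delta^2$, make it.
- Otherwise apply Lemma 3.5.1. This multiplies $\Psi$ by at most $CT^{-2\varepsilon}\le T^{-\varepsilon}$.

After each step, replace $R$ by $R_3$.

For large $T$ there are at most $T^{11\varepsilon}$ steps, of which at most $3/\varepsilon$ use Lemma 3.5.1. Moves add at most $T^{11\varepsilon-1}\le1$ to $\|V\|$ in total. Thus $\|V\|\le v:=2C_*^{3/\varepsilon}$ throughout, and this choice of $v$ does not depend on $T$.

Each step extends $R$ by $4\tau$ on the right and by at most $3L$ on the left. Hence (3.2) holds by induction, and so does the claimed bound on the supports. $\square$

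## 3.6 From One Cut to the Whole Chain

*Proof of Theorem 3.1.1.* Return to $[1,n]$, and take $m$ disjoint translates $I_k$ of the interval $I$. Apply Proposition 3.3.1 in each, obtaining $U_k,X_k,V_k$. Let $U=\prod_kU_k$. Let $H_0$ be $H$ with the $m$ cut bonds deleted and all the $X_k$ added, and let $\rho_0$ be its Gibbs state.

Then $U^\dagger HU=H_0+\sum_kV_k$. For $\rho=U\rho_0U^\dagger$ it follows that

$$D(\rho\|\sigma)+D(\sigma\|\rho)=\beta\sum_k\Big(\operatorname{tr}\rho_0V_k-\operatorname{tr}\sigma\,U_kV_kU_k^\dagger\Big).$$

By screening, each summand is negligibly close to its value on the isolated chain $I_k$. There, $\beta$ times the summand is the sum of the two relative entropies for one cut. Proposition 3.3.1 and Lemma 2.3.1 therefore give

$$D(\rho\|\sigma)+D(\sigma\|\rho)\le CmT^{-2+10\varepsilon}\le Cm|I|^{-2+\eta},$$

provided $\varepsilon$ is small enough in terms of $\eta$.

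For (b), use one interval inside $B$, of comparable length. The state $\rho$ is a product across a cut in $B$, conjugated by a unitary on $B$. It has the form (2.3). If $|B|$ is bounded, simply delete a bond that meets $B$.

For (a), tile the chain with intervals of length about $\ell/10$, leaving a shorter remainder. Then $m=O(n/\ell)$. The Hamiltonian $H_0$ is a sum over the disjoint blocks between cuts, so one layer of block unitaries diagonalizes it. Following that layer by $U$ gives a QHBM of range at most $\ell$. If $\ell$ is bounded, use the maximally mixed state. $\square$

# Chapter 4. Applications

## 4.1 Heisenberg and Ising Chains

The four-site terms of $[H,j_x]$ always form a difference of translates. The current is therefore conserved whenever $[h_{x-1}+h_x,j_x]$ is also such a difference. Multiplying Pauli matrices verifies this well-known property for

$$h_x=J_1X_xX_{x+1}+J_2Y_xY_{x+1}+J_3Z_xZ_{x+1},$$

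whose current is nonzero if at least two couplings are nonzero. It also holds for the benchmark of [14], written as

$$h_x=-Z_xZ_{x+1}-\tfrac h2(X_x+X_{x+1}),\qquad h\ne0 .$$

The normalization of $h_x$ is absorbed into $\beta$. Theorems 3.1.1 and 3.1.2, with (2.2) and Pinsker's inequality, now give unconditional statements.

**Corollary 4.1.1.** *For these chains, at every fixed $0<\beta<\infty$:*

1. *The least loss of a QHBM of range $\ell$, in either direction, is $n\ell^{-3+o(1)}$ as $\ell\to\infty$ with $n\ge C_0\ell$.*
2. *The least range that achieves a fixed trace distance in $(0,1)$ is $n^{1/3+o(1)}$.*
3. *The least relative entropy to an exact Markov chain, in either direction, is $|B|^{-2+o(1)}$ as $|B|\to\infty$ with $|A|,|C|\ge C_0|B|$.*

The conditional mutual information of these states is exponentially small in $|B|$ [12]. The third statement thus exhibits an exponential gap between the two notions of being nearly Markov, in a standard magnet at every temperature.

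## 4.2 Scope

The lower bounds apply to circuit depth and to every training method. The upper bounds concern range only, and we give no efficient circuits or training procedure for the block unitaries.

We expect generic nonintegrable chains to be relaxing, but have verified the condition only for ballistic ones. For a relaxing chain that is not ballistic, we prove only that the exponent is at least three.

# Appendix

## A.1 Screening

We prove Lemma 2.2.3. Quantum belief propagation [8, 4] gives

$$e^{-\beta(G'+h)}=Ee^{-\beta G'}E^\dagger,\qquad\|E^{\pm1}\|\le e^{\beta\|h\|/2}.$$

The operator $E$ is generated by averages of the evolution of $h$ under $G'+sh$, for $0\le s\le1$, against an exponentially decaying probability density in time.

Apply this to the bonds at one quarter and three quarters of $J$. By (F1), each resulting operator can be replaced by one supported within $|J|/8$ of its bond and depending only on $H$ there. The error is $Ce^{-c|J|}$.

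Without these two bonds, the Gibbs state is a product of a left state, an unmodified thermal state in the middle, and a right state. Trace out the central quarter of $J$. By (F3), the middle factor becomes a product of its two ends, up to $Ce^{-c|J|}$.

The two localized operators act on opposite sides of this product, and their normalizations are bounded above and below. Tracing out the rest of $J$ proves the lemma. $\square$

## A.2 Dephasing

We prove Lemma 3.4.1. In this section $\langle\cdot\rangle$ is the expectation in $\sigma_B$, evolution is by $H_B$, and $a^\sharp=\sigma_B^{-1}a\sigma_B$.

We first find a Hermitian $a$ such that $\|a\|,\|a^\sharp\|\le C$ and

$$\gamma:=\langle a\,a(t)\rangle-\langle a^2\rangle\quad\text{satisfies}\quad|\gamma|\ge c\min(1,|t|). \tag{A.1}$$

In addition, $a$, $a^\sharp$ and $a(t)$ will be supported on $\lambda=C(|t|+T^\varepsilon)$ sites, up to negligible error. In the middle half of $B$, screening lets us compute $\gamma$ in $\omega$.

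Average an observable $a_0$ from Definition 2.2.1 over time with a Gaussian of small constant width. Since $\|[H,a_0]\|\le1$, this changes it by at most that width in norm. Shifting the Gaussian by $i\beta$ bounds $a^\sharp$, and (F1) gives the support properties. There are three cases.

- **Large times.** If $|t|\ge1/\kappa$, then (A.1) follows from $\omega((a(t)-a)^2)\approx-2\operatorname{Re}\gamma$.
- **Small times.** Fix the averaged observable for time $1/\kappa$. Its spectral measure is not concentrated at zero, and the KMS condition makes the weight at $-\nu$ equal to $e^{-\beta\nu}$ times that at $\nu$. So $\omega(a[H,a])>0$. Since $\gamma=it\,\omega(a[H,a])+O(t^2)$, (A.1) holds for $|t|\le t_1$, a small constant.
- **Intermediate times.** If $t_1\le|t|\le1/\kappa$, take a bounded integer $k$ with $k|t|\in[1/\kappa,2/\kappa]$. Use the observable for time $k|t|$. The triangle inequality gives $\omega((a_0(t)-a_0)^2)\ge\kappa/k^2$, and we average as before.

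For a translate $a_x$, put $n_x=a_xa_x(t)-a_x^\sharp a_x$, so that $\langle n_x\rangle\approx\gamma$. Let $O$ be an operator on $B$ of polynomially bounded norm, supported away from this translate. Cyclicity of the partial trace gives

$$\operatorname{tr}_B\big(\sigma_BOa_xa_x(t)W\big)\approx\operatorname{tr}_B\big(\sigma_BOa_xWa_x\big)=\operatorname{tr}_B\big(\sigma_Ba_x^\sharp Oa_xW\big).$$

Since $a_x^\sharp$ commutes with $O$ up to negligible error,

$$\operatorname{tr}_B(\sigma_BOn_xW)\approx0. \tag{A.2}$$

Take $m=\lceil T^\varepsilon/|\gamma|^2\rceil$ translates spaced by $2\lambda$, and set $M_1=1-(m\gamma)^{-1}\sum_xn_x$. By (F3), $\langle M_1M_1^\dagger\rangle\le CT^{-\varepsilon}$.

By (A.1) and the range of $t$, these translates occupy $2m\lambda=O(LT^{-2\varepsilon})$ sites. For any fixed $k$, the middle half of $B$ therefore holds $k$ separated copies $M_1,\dots,M_k$. Let $M$ be their product. Applying (A.2) to one factor at a time gives $\operatorname{tr}_B(\sigma_BW)\approx\operatorname{tr}_B(\sigma_BMW)$. Finally, Cauchy-Schwarz and (F3) give

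$$\|\operatorname{tr}_B(\sigma_BMW)\|\le\|W\|\,\langle MM^\dagger\rangle^{1/2}\le C_kT^{-k\varepsilon/2}.$$

Since $k$ is arbitrary, the lemma follows. $\square$

## A.3 Ballistic Correlations

We prove Lemma 3.2.1. Subtract scalars so that $\omega(h_x)=\omega(j_x)=0$. Let $\mathcal J_m$ be a sum of $m$ consecutive currents, and put

$$w=\sum_x\omega(j_0j_x)=\lim_{m\to\infty}\omega(\mathcal J_m^2)/m .$$

We first show that $w>0$. Choose a local $O$ with $Q=[O,\sum_xj_x]\ne0$, and set

$$E=Q^\dagger O-\big(e^{\beta H}Oe^{-\beta H}\big)Q^\dagger .$$

By (F2), $E$ has exponential tails and $\omega(Q^\dagger Q)>0$. The KMS condition gives $\omega(E)=0$. It also gives $\omega(E\mathcal J_m)=\omega(Q^\dagger Q)$ whenever $\mathcal J_m$ contains all the currents that meet $O$. Sum this over the $m-O(1)$ such translates of $E$. Cauchy-Schwarz and (F3) give $cm\le C\sqrt m\,\omega(\mathcal J_m^2)^{1/2}$, so $w>0$.

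Next take a small constant $\theta$ and a large constant $C_1$, and define

$$\mathsf A=t^{-1/2}\sum_{0\le x<\theta t}j_x,\qquad\mathsf B=t^{-3/2}\sum_{|x|\le C_1t}x\,h_x,\qquad\mathcal J=\sum_{|x|\le C_1t}j_x .$$

Conservation of the current gives $\|[H,\mathsf A]\|\le Ct^{-1/2}$. Both $[H,\mathcal J]$ and $i[H,\mathsf B]-t^{-3/2}\mathcal J$ are supported near $\pm C_1t$. By (F1) and (F3), their correlations with $\mathsf A(s)$ are exponentially small in $t$ for $0\le s\le t$. Hence

$$\frac{d}{ds}\,\omega(\mathsf B\mathsf A(s))=-t^{-3/2}\omega(\mathcal J\mathsf A)+o(1/t)=-\frac{\theta w}{t}+o(1/t),$$

and so

$$\omega\big(\mathsf B(\mathsf A(t)-\mathsf A)\big)=-\theta w+o(1).$$

The part of $\mathsf B$ with $|x|\le2\theta t$ has variance $O(\theta^3)$, and $\mathsf A$ has variance $O(\theta)$. That part therefore contributes $O(\theta^2)$. For small $\theta$, one of the two remaining parts, $\mathsf B'$, satisfies

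$$\big|\omega\big(\mathsf B'(\mathsf A(t)-\mathsf A)\big)\big|\ge\theta w/4 .$$

The fourth moments of $\mathsf A$ and $\mathsf B'$ are bounded, by (F3). Since $|x-\lambda\sin(x/\lambda)|\le x^2/\lambda$, the operators

$$a=\sin(\mathsf A/\lambda),\qquad b=\sin(\mathsf B'/\lambda)$$

satisfy $|\omega(b(a(t)-a))|\ge\theta w/(8\lambda^2)$ for a large constant $\lambda$. They have the required supports, and $\|[H,a]\|\le\|[H,\mathsf A]\|/\lambda\le Ct^{-1/2}$. $\square$
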